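# Efficient Offline Reinforcement Learning Pays the Square Root of the Corruption Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of corruption robustness in offline reinforcement learning (RL). An adversary perturbs $n$ logged episodes by a total amount $\zeta$, and we write $\epsilon=\zeta/n$. With $d$-dimensional linear features, known efficient algorithms lose either a multiple of $\sqrt\epsilon$ or $\epsilon$ times a power of $d$. Already in one-step problems, exhaustive search loses only $O(C\epsilon)$, where $C$ is the single-policy concentrability.

We prove that this gap is inherent and determine its size. For noise level $\sigma\ge C\epsilon$, the best dimension-free suboptimality of an efficient statistical query algorithm in one-step problems is $\Theta(\sqrt{C\sigma\epsilon})$. Huber regression attains it without knowing $\zeta$. The lower bound holds for every polynomial bound on the number and precision of the queries. A factor $d^{o(1)}$ in the guarantee does not improve the exponent $1/2$. Under a planted constraint satisfaction hypothesis, the dimension-free lower bound holds for all polynomial-time algorithms.

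The proof rests on a new fact about Boolean functions: the parity of $\ell$ bits is a product of two Boolean functions, each arbitrarily close in $L_1$ to a polynomial of degree $o(\ell)$.

## 1 Introduction

Offline RL learns a policy from logged data, and logs can be tampered with. A central goal of the theory of corruption robustness is an *additive* guarantee: the error on clean data, plus a term proportional to the corruption level. Ye, Yang, Gu and Zhang (2023b) obtained such a guarantee by down-weighting uncertain samples. For linear MDPs with well-explored data, their corruption term is $\tilde O(d\zeta/n)$. They match it with a lower bound on instances whose concentrability itself grows with $d$.

This leaves open what corruption costs when coverage is good and the model is large. Take two actions, logged uniformly, and a high-dimensional feature map. The term $d\zeta/n$ is vacuous once a $1/d$ fraction of the data is corrupted. Unweighted regression has no factor $d$, but it loses a square root. Exhaustive search over policies has neither defect. Can an efficient algorithm avoid both, perhaps with polynomially more data?

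We show that it cannot. Our contributions are as follows.

- **A tight computational lower bound.** Every efficient statistical query (SQ) algorithm suffers suboptimality $\Omega(\sqrt{C\sigma\zeta/n})$ on some linear instance (Theorem 1). The instances have one step, at most three actions, a known logging policy and well-explored data. Huber regression matches the bound up to a constant, while the cost without computational limits is $O(C\zeta/n)$.
- **Additivity requires a power of the dimension.** No efficient SQ algorithm has a corruption term $d^{o(1)}C\zeta/n$. The same holds if the linear dependence is relaxed to any exponent above $1/2$.
- **A factorization of parity.** The degree needed for approximation in $L_1$ can grow by an unbounded factor when two Boolean functions are multiplied (Lemma 4.1). This lets a small corruption erase all low-degree information about a linear reward.

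When rewards are exactly linear, our instances have noise that is small compared with the range of the mean reward. After rescaling, this is the usual regression model with unit noise and polynomially bounded parameters. If the corruption is instead read as misspecification, the bound holds with Bernoulli rewards (Remark 4.1).

### 1.1 Related Work

**Corruption-Robust Bandits and RL.** Uncertainty weighting was introduced for corrupted linear bandits by He et al. (2022). Ye et al. (2023a,b) extended it to general function classes, online and offline. These bounds are linear in $\zeta$ and carry a dimension factor. Foster et al. (2020) give efficient algorithms whose error scales with the root-mean-square misspecification, and Liu et al. (2024) compare these corruption measures statistically.

Offline, Zhang et al. (2022) obtain a square-root dependence under single-policy feature coverage. Tran et al. (2025) obtain weaker rates with efficient estimators than with inefficient ones in sparse MDPs. Yang et al. (2024) use the Huber loss in practice. Amortila et al. (2024) ask about the computational cost of avoiding error amplification under uniform misspecification.

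**Computational Barriers in Robust Learning.** SQ lower bounds for robust regression with Gaussian covariates appear in Diakonikolas et al. (2019, 2025, 2026). They give polynomial gaps in sample size, or show that a rate linear in the contamination cannot be beaten efficiently. We know of no earlier bound that forces a square root at every polynomial sample size. When the corrupted positions are random, Chen et al. (2021) show that efficient algorithms can outperform convex loss minimization. Our adversary chooses the positions from the covariates.

Two works on halfspaces are close in technique. Daniely et al. (2014) defeat kernel methods by placing weak signal on most points and strong opposing signal on a few, and our rewards have that shape. Daniely (2016) uses polynomials that agree with parity outside a rare set. Those polynomials are so large on the rare set that a cumulative corruption budget cannot pay for them. Indeed, no polynomial of lower degree approximates parity in $L_1$. Lemma 4.1 overcomes this obstacle.

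We also use the duality between $L_1$ approximation and bounded test functions (Dachman-Soled et al., 2015). Oleszkiewicz (2017) studied $L_1$ approximation by functions with only high-degree terms. Our final embedding follows the pattern matrix method (Sherstov, 2011) and planted constraint satisfaction (Feldman et al., 2018).

## 2 Preliminaries

**Notations.** Expectations and norms on $\{\pm1\}^\ell$ refer to the uniform distribution. Every function on this cube has an expansion $f(w)=\sum_S\hat f(S)\prod_{i\in S}w_i$. We write $\deg f$ and $\operatorname{mindeg}f$ for the largest and smallest $|S|$ with $\hat f(S)\ne0$. We abbreviate $z=(x,a)$.

### 2.1 Linear MDPs with One Step

We work with horizon one. A lower bound there applies to every horizon, by appending steps with zero reward.

A state $x$ is drawn from a fixed distribution, and an action is chosen from a finite set $\mathcal A$. The mean reward is
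$$r(x,a)=\langle\theta,\phi(x,a)\rangle\in[0,1],\qquad \|\phi(x,a)\|_2\le1,\quad\|\theta\|_2\le\sqrt d,$$
where the feature map $\phi$ is known. The suboptimality of a policy $\pi$ is
$$\mathrm{SubOpt}(\pi)=\mathbb E_x\Big[\max_a r(x,a)-\sum_a\pi(a|x)\,r(x,a)\Big].$$

### 2.2 Offline Data Collection Process

The pairs $z_1,\dots,z_n$ are drawn independently, with actions from a known logging policy $\pi_b$. Their common law is $\mu$. The learner observes
$$y_i=r(z_i)+\zeta_i+\xi_i .$$
The adversary chooses $\zeta_i$ after seeing $z_i$ and the past. Given all of these, the noise $\xi_i$ has mean zero and satisfies $|\xi_i|\le\sigma\le1$.

**Definition 2.1 (Cumulative Corruption).** The corruption level is $\zeta$ if $\mathbb E\sum_i|\zeta_i|\le\zeta$. We set $\epsilon=\zeta/n$.

This is the one-step case of the Bellman-operator corruption of Ye et al. (2023b), with the budget taken in expectation. By Markov's inequality, the realized total is at most $100\zeta$ with probability $0.99$.

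**Assumption 2.1 (Single-Policy Coverage).** Some optimal deterministic policy $\pi_*$ satisfies $\pi_b(\pi_*(x)|x)\ge1/C$ for all $x$.

### 2.3 Efficient Algorithms

Our lower bounds use adversaries that make the records $(x,a,y)$ independent and identically distributed. An *SQ algorithm* (Kearns, 1998) accesses their law by adaptively submitting functions $\Psi(x,a,y)\in[-1,1]$. For each, it receives a number within a tolerance $\tau$ of $\mathbb E\Psi$. It must succeed for all valid answers.

The algorithm is *efficient* if its number of queries and $1/\tau$ are polynomial in $d$, $C$, $1/\sigma$ and $1/\epsilon$. Its other computations and its output policy are unrestricted.

## 3 Algorithm

This section gives the two benchmarks for our lower bound. Both use standard ideas, and both are proved in Appendix B. For $\vartheta\in\mathbb R^d$, let $\pi_\vartheta(x)$ maximize $\langle\vartheta,\phi(x,a)\rangle$ over the actions with $\pi_b(a|x)\ge1/C$, breaking ties in a fixed order.

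### 3.1 Exhaustive Search

**Proposition 3.1.** Let $\hat\pi$ maximize the importance-weighted value estimate over all policies $\pi_\vartheta$. Then
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le2C\epsilon+O\Big(C\sqrt{d\log(2n|\mathcal A|)/n}\Big).$$

Thus polynomially many samples suffice for a corruption term that is linear and dimension-free.

### 3.2 Huber Regression

The efficient benchmark is online gradient descent (Zinkevich, 2003) on the loss of Huber (1964).

> **Algorithm 1.** Set $\theta_1=0$ and $\eta=\sqrt{d/n}/(2\sigma)$. For $i=1,\dots,n$:
> 1. Let $c_i$ be $y_i-\langle\theta_i,\phi(z_i)\rangle$, clipped to $[-2\sigma,2\sigma]$.
> 2. Let $\theta_{i+1}$ be the projection of $\theta_i+\eta c_i\phi(z_i)$ onto the ball of radius $\sqrt d$.
>
> Output $\hat\pi=\pi_{\theta_i}$ for a uniformly random $i\le n$.

**Proposition 3.2.** With $\bar\epsilon=4\epsilon+2\sqrt{d/n}$, Algorithm 1 satisfies
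$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le2\sqrt{C\sigma\bar\epsilon}+2C\bar\epsilon .$$
It has an SQ version with $nd$ queries, for which $\bar\epsilon$ increases by $4d\tau$.

For $C\epsilon\le\sigma$, $n\ge d/\epsilon^2$ and $\tau\le\epsilon/d$, this bound is $O(\sqrt{C\sigma\epsilon})$.

## 4 Theoretical Analysis

### 4.1 Main Result

**Theorem 1.** For every $K\ge1$ and $\kappa\in(0,1]$ there is a number $W$ with the following property. Let $d\ge W$, $\sigma\le1/W$ and $C\ge2$, and set $\epsilon=\kappa\sigma/C$. Consider any SQ algorithm that makes at most $d^K$ queries of tolerance $d^{-K}$.

**(a)** There are an instance with parameters $(d,C,\sigma,\epsilon)$ and a valid way of answering the queries such that, with probability at least $9/10$,
$$\mathrm{SubOpt}(\hat\pi)\ge\frac{\sigma\sqrt\kappa}{512}=\frac{\sqrt{C\sigma\epsilon}}{512}.$$

**(b)** For every $\gamma\in(0,1/2)$, the same holds with $W=(2/\kappa)^{c(K,\gamma)}$ and the lower bound $c_\gamma\,\sigma\kappa^{1/2+\gamma}$. Here $c(K,\gamma)\ge1$ and $c_\gamma>0$ depend only on their arguments.

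Part (a) matches Proposition 3.2 up to an absolute constant, and this constant does not depend on $K$.

Part (b) shows that the barrier is already present when $d$ is polynomial in $1/\kappa$. Apply it with $\gamma/2$, $C=2$, $d=\lceil W\rceil$ and $\sigma=1/d$, and let $\kappa\to0$. It follows that no efficient SQ algorithm guarantees
$$\mathrm{SubOpt}(\hat\pi)\le d^{o(1)}\,\sigma^{1/2-\gamma}(C\epsilon)^{1/2+\gamma}$$
for any fixed $\gamma\in(0,1/2]$. The case $\gamma=1/2$ is the additive bound $d^{o(1)}C\zeta/n$.

**Remark 4.1 (Misspecification).** Run our construction with $\sigma=1$, and declare the logged Bernoulli rewards to be the true ones. Their mean is within $\epsilon$ in $L_1(\mu)$ of a linear function with $\|\theta\|_2\le d$. The same proof gives suboptimality $\Omega(\sqrt{C\epsilon})$. So average misspecification also costs a square root, with no condition that the noise be small.

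**Proof sketch.** The full proof is in Appendix A. Its main ingredient concerns families of Boolean functions that are closed under multiplication.

Let $V$ be a finite vector space over $\mathbb F_2$ of dimension at least two. A *system* on $\ell$ bits is a family $g_\lambda:\{\pm1\}^\ell\to\{\pm1\}$, indexed by $\lambda\in V$, such that $g_\lambda g_\nu=g_{\lambda+\nu}$ for all $\lambda,\nu$ and $\mathbb Eg_\lambda=0$ for $\lambda\ne0$.

**Lemma 4.1 (Factoring Parity).** Let $\omega\in V\setminus\{0\}$ and $\rho,\alpha>0$. For some $\ell$ there is a system on $\ell$ bits such that

- $g_\omega(w)=w_1\cdots w_\ell$, and
- every other $g_\lambda$ is within $L_1$ distance $\alpha$ of a polynomial of degree at most $\rho\ell$.

The case $V=\mathbb F_2^2$ is the factorization stated in the abstract. To prove the lemma, we find a Boolean function with two $L_1$ approximations. One has very low degree, and the other has only terms of much higher degree. Multiplying members of a system by this function removes many variables from one member and adds few to the others. Repeating this drives $\rho$ to zero.

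With Lemma 4.1 we can choose freely which members of a system have low degree in $L_1$ and which have only high-degree terms. Splitting them according to a quadratic form gives the following pairs.

**Lemma 4.2 (Hard Pairs).** Let $\Gamma\ge1$ and $\kappa\in(0,1]$. There are $\ell$, $\Delta>0$ and functions $f,m$ on $\{\pm1\}^\ell$, with $m$ rational-valued and $\mathbb Em=0$, such that
$$|m|\le\tfrac12,\qquad\|m\|_1\ge\Delta,\qquad\|f-m\|_1\le\min(\kappa,\Delta/4),\qquad\operatorname{mindeg}m\ge\Gamma\deg f .$$
One can arrange either

- **(a)** $\Delta\ge\sqrt\kappa/64$, or
- **(b)** for any given $\gamma\in(0,1/2)$, both $\Delta\ge c'_\gamma\kappa^{1/2+\gamma}$ and $\ell\le c'(\Gamma,\gamma)\log(2/\kappa)$.

Finally we hide the $\ell$ input bits among many. The true reward is built from $f$, and it is linear in a space whose dimension is governed by $\deg f$. The corrupted reward is built from $m$, and the cost of detecting it is governed by $\operatorname{mindeg}m$.

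### 4.2 General Polynomial-Time Algorithms

Fix $m:\{\pm1\}^\ell\to[-\frac12,\frac12]$ and a secret $s\in\{\pm1\}^{\ell\times M}$. A *planted sample* consists of a uniform $x=(j,b)\in[M]^\ell\times\{\pm1\}^\ell$ and a label in $\{\pm1\}$ with mean
$$m_s(x)=m(b_1s_{1,j_1},\dots,b_\ell s_{\ell,j_\ell}).\tag{1}$$
A *null sample* has an independent uniform label.

The next assumption is a noisy, labeled form of the conjectured hardness of planted constraint satisfaction. It is supported by SQ lower bounds (Feldman et al., 2018) and by related sum-of-squares lower bounds (Kothari et al., 2017).

**Assumption 4.1.** There is $c_0>0$ such that the following holds for every fixed nonzero rational-valued $m$ with mean zero. For uniform $s$, no $\mathrm{poly}(M)$-time algorithm distinguishes $M^{c_0\operatorname{mindeg}m}$ planted samples from null samples with advantage $1/10$ for all large $M$.

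**Theorem 2.** Suppose Assumption 4.1 holds. Consider a learner whose sample size, running time and policy evaluation time are polynomial in $d,C,1/\sigma,1/\epsilon$. For every $\kappa\in(0,1]$ and rational $C\ge2$, there is an instance with $C\epsilon=\kappa\sigma$ on which $\mathrm{SubOpt}(\hat\pi)\ge\sqrt{C\sigma\epsilon}/512$ with probability at least $1/2$.

## 5 Conclusion

In one-step linear problems, corruption costs $O(C\zeta/n)$ statistically. Efficient SQ algorithms with dimension-free guarantees pay $\Theta(\sqrt{C\sigma\zeta/n})$ when $C\zeta/n\le\sigma$. A polynomial dimension factor, such as the one in the bounds for uncertainty weighting, is therefore needed for any efficient additive guarantee.

Three questions remain open. The first is the best exponent when rewards are exactly linear and the noise is as large as their range; our argument does not cover this case. The second is the best power of $d$ in an additive bound for a given polynomial running time. The third is whether Theorem 2 follows from a worst-case assumption.

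## A Proof of Theorem 1

### A.1 Step I: One Function with Two Approximations

Fix an integer $R\ge2$ and put $p=2^{-R}$. Split $RN$ bits into $N$ blocks of size $R$. Call a block *full* if all its bits equal $-1$, which has probability $p$. Define
$$G=(-1)^{\text{number of full blocks}}.$$

**Lemma A.1.** There are functions $G^-$ and $G^+$ with
$$\deg G^-\le5pRN,\qquad\operatorname{mindeg}G^+\ge\sqrt p\,N/2,$$
such that $\|G-G^\pm\|_1\to0$ as $N\to\infty$.

*Proof.* The factor of $G$ on one block has mean $1-2p$. Its squared Fourier coefficients on nonempty sets therefore sum to at most $4p$. Let $G^-$ consist of the terms of $G$ that meet at most $5pN$ blocks. By Parseval's identity,
$$\|G-G^-\|_1^2\le\|G-G^-\|_2^2\le\mathbb P\big(\mathrm{Bin}(N,4p)>5pN\big)\to0 .$$

For $G^+$, let $k=\lfloor\sqrt pN/2\rfloor$. By Lemma C.1, it suffices to show that $\mathbb E[qG]\to0$ uniformly over all $q$ with $|q|\le1$ and $\deg q\le k$. For $t\in\mathbb R$, define a function on one block by
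$$D_t=\frac tp\,\mathbf 1\{\text{full}\}+\frac{1-t}{1-p}\,\mathbf 1\{\text{not full}\}.$$
Let $P(t)=\mathbb E\big[q\prod_{\text{blocks}}D_t\big]$.

We have $\mathbb ED_t=1$, and each monomial of $q$ meets at most $k$ blocks. Hence $P$ is a polynomial of degree at most $k$. For $t\in[0,1]$ the function $D_t$ is a probability density, so $|P(t)|\le1$.

Put $t_0=p/(1-2p)\le2p$. The function $(1-2p)D_{-t_0}$ equals $-1$ on a full block and $1$ otherwise. Lemma C.2 now gives
$$|\mathbb E[qG]|=(1-2p)^N|P(-t_0)|\le e^{-2pN+2k\sqrt{2p}}\le e^{-(2-\sqrt2)pN}.\qquad\blacksquare$$

The useful feature is that $pR$ is much smaller than $\sqrt p$ when $R$ is large.

### A.2 Step II: Factoring Parity

*Proof of Lemma 4.1.* Call $\rho\in(0,1]$ *attainable* if the conclusion holds for this $\rho$ and every $\alpha>0$. The value $1$ is attainable: identify $V$ with $\mathbb F_2^\ell$ so that $\omega$ is the all-ones vector, and take the monomials.

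Fix a target $\rho_0\in(0,1)$. Choose $R\ge2$ so that $p=2^{-R}$ satisfies
$$20|V|R\sqrt p\le\rho_0.\tag{2}$$
We show that whenever $\rho\ge\rho_0$ is attainable, so is
$$\rho'=\rho\Big(1-\frac{\sqrt p}{4|V|R}\Big).$$
Finitely many repetitions then reach a value below $\rho_0$, which proves the lemma.

A *character* of $V$ is a homomorphism $V\to\{\pm1\}$. In any system, the map $\lambda\mapsto g_\lambda(w)$ is a character. For uniform $w$ it is uniformly distributed, by Fourier inversion. We first build the new system from independent uniform characters, and then generate those characters with the old system.

**The new system.** Take independent uniform characters $X_i$ at $N'=(|V|-2)RN+1$ sites. Leave one site spare. Divide the others into groups of size $RN$, one for each $\nu\in V\setminus\{0,\omega\}$.

For each such $\nu$, let $G_\nu$ be the function $G$ applied to the bits $X_i(\nu)$ of group $\nu$. These bits are independent and uniform. Since $\nu$ and $\omega$ are linearly independent, there is a linear map $T_\nu:V\to\mathbb F_2$ with $T_\nu(\nu)=1$ and $T_\nu(\omega)=0$. Define
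$$A_\lambda=\prod_{i=1}^{N'}X_i(\lambda)\cdot\prod_{\nu}G_\nu^{\,T_\nu(\lambda)} .$$
Then $A_\lambda A_{\lambda'}=A_{\lambda+\lambda'}$. The spare site gives $\mathbb EA_\lambda=0$ for $\lambda\neq0$. Also $A_0=1$ and $A_\omega=\prod_iX_i(\omega)$.

**Approximating it.** Give the element $0$ cost $0$, the element $\omega$ cost $1$, and every other element of $V$ cost $\rho$. The cost of a term $\prod_iX_i(\lambda_i)$ is the sum of the costs of the $\lambda_i$.

Fix $\lambda\notin\{0,\omega\}$. Form $B_\lambda$ from $A_\lambda$ by replacing $G_\lambda$ with its approximation $G^+$, and every other $G_\nu$ that occurs with its approximation $G^-$. The groups are independent. So Lemmas A.1 and C.3 give $\|A_\lambda-B_\lambda\|_1\le\alpha/2$ for all such $\lambda$, once $N$ is large. Fix this $N$.

Expand $B_\lambda$ into terms. The initial product $\prod_iX_i(\lambda)$ costs $\rho N'$, and the other factors change this cost as follows.

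- In group $\lambda$, each monomial of $G^+$ cancels $X_i(\lambda)$ at $\sqrt pN/2$ or more sites. This saves at least $\rho\sqrt pN/2$.
- In any other group $\nu$, each monomial of $G^-$ turns $X_i(\lambda)$ into $X_i(\lambda+\nu)$ at no more than $5pRN$ sites. Each change adds at most $1$.

Using (2), $\rho\ge\rho_0$ and $N'\le|V|RN$, every term of $B_\lambda$ costs at most
$$\rho N'-\frac{\rho\sqrt pN}{2}+5|V|pRN\le\rho N'-\frac{\rho\sqrt pN}{4}\le\rho'N'.$$

**Substitution.** The expansions of the $B_\lambda$ are now fixed. Let $Z$ bound the sum of the absolute coefficients in each of them. Choose $\alpha'>0$ with $Z\big((1+\alpha')^{N'}-1\big)\le\alpha/2$.

Since $\rho$ is attainable, there is a system on some number $\ell$ of bits with accuracy $\alpha'$. Generate each $X_i$ from its own copy of this system. Then $(A_\lambda)$ is a system on $\ell N'$ bits, and $A_\omega$ is the parity of all of them.

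In each term of $B_\lambda$, replace every factor $X_i(\lambda_i)$ with $\lambda_i\notin\{0,\omega\}$ by its approximating polynomial. The term then has degree at most $\ell$ times its cost. By Lemma C.3, these replacements change $B_\lambda$ by at most $\alpha/2$ in $L_1$. Hence $A_\lambda$ is within $\alpha$ of a polynomial of degree at most $\rho'\ell N'$. $\blacksquare$

### A.3 Step III: Constructing the Hard Pairs

**Lemma A.2.** Let $\delta\in\{\frac12,\frac14,\dots\}$ and $\rho,\alpha\in(0,1)$. For some $\ell$ there are functions $u,m_0,P$ on $\{\pm1\}^\ell$ such that

1. $u$ takes values in $\{0,1\}$ and $\mathbb Eu=\delta^2$;
2. $m_0$ is rational-valued, $\delta/2\le|m_0|\le1/2$, and $|m_0+u|\le1$;
3. $\operatorname{mindeg}m_0\ge\delta^2\ell$;
4. $\deg P\le\rho\ell$ and $\|m_0+u-P\|_1\le\alpha$.

*Proof.* Let $V=\mathbb F_2^q$ with $2^{-q}=\delta^2$, so that $q$ is even. Define
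$$Q(\lambda)=\lambda_1\lambda_2+\dots+\lambda_{q-1}\lambda_q,\qquad\Omega=\{\lambda:Q(\lambda)=1\}.$$
This is the standard bent function (Rothaus, 1976), and $0\notin\Omega$.

For each $\omega\in\Omega$, take a system from Lemma 4.1 with accuracy $\alpha'$, where $(1+\alpha')^{|\Omega|}-1\le\alpha$. They can all use the same number $\ell_0$ of bits, since linear automorphisms of $V$ act transitively on nonzero vectors. Place them on disjoint sets of bits and multiply them. This gives a system $(g_\lambda)$ on $\ell=|\Omega|\ell_0$ bits with two properties.

- If $\lambda\in\Omega$, one factor of $g_\lambda$ is the parity of its own $\ell_0$ bits. So $\operatorname{mindeg}g_\lambda\ge\ell_0\ge\delta^2\ell$.
- If $\lambda\notin\Omega$, then $g_\lambda$ is within $\alpha$ of a polynomial of degree at most $\rho\ell$, by Lemma C.3.

Now define
$$u=\delta^2\sum_\lambda g_\lambda,\qquad v=\delta^2\sum_\lambda(-1)^{Q(\lambda)}g_\lambda,\qquad m_0=\frac{v-u}2 .$$
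The function $u$ indicates that the character $\lambda\mapsto g_\lambda(w)$ is trivial. This proves item 1.

The sum defining $v$ is a product of $q/2$ factors of the form $1+a+b-ab$ with $a,b\in\{\pm1\}$. Each factor is $\pm2$, and it is $2$ when $a=b=1$. Thus $|v|=\delta$ everywhere, and $v=\delta$ where $u=1$. This proves item 2.

Finally,
$$m_0=-\delta^2\sum_{\lambda\in\Omega}g_\lambda,\qquad m_0+u=\delta^2\sum_{\lambda\notin\Omega}g_\lambda .$$
Items 3 and 4 follow from the two properties above. $\blacksquare$

*Proof of Lemma 4.2(a).* Choose a power of two $\delta\in(\sqrt\kappa/32,\sqrt\kappa/16]$. Apply Lemma A.2 with $\alpha=\delta^2$ and $\rho=\delta^2/\Gamma$. Set $f=P$, $m=m_0$ and $\Delta=\delta/2$. Then
$$\|f-m\|_1\le\alpha+\mathbb Eu=2\delta^2\le\min(\kappa,\Delta/4).$$
The other requirements follow from items 2–4. $\blacksquare$

*Proof of Lemma 4.2(b).* We take a truncated tensor power of a fixed example. Put $t=\gamma/4$, and choose a power of two $\delta$ with $\delta^t\le1/12$. Apply Lemma A.2 with
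$$\rho=\frac{t\delta^2}{2\Gamma},\qquad\alpha=\delta^{2/\rho}.$$
Call the resulting number of bits $\ell_1$. It depends only on $\Gamma$ and $\gamma$. Write $F=m_0+u$.

Let $L$ be the least positive integer with $\delta^{(2-3t)L}\le\kappa$. Use $L$ independent copies of the cube, so that $\ell=L\ell_1\le c'(\Gamma,\gamma)\log(2/\kappa)$. For $S\subseteq[L]$, write $g^S$ for the product of a function $g$ over the copies in $S$. Define
$$m=3^{-L}\sum_{|S|\ge tL}m_0^S\,u^{[L]\setminus S},\qquad f=3^{-L}\sum_{|S|\le\rho L}(F-P)^S\,P^{[L]\setminus S}.$$

*Degrees.* We have $\operatorname{mindeg}m\ge t\delta^2\ell$ and $\deg f\le2\rho\ell$. So $\mathbb Em=0$ and $\operatorname{mindeg}m\ge\Gamma\deg f$.

*Size.* Pointwise, $|m|\le3^{-L}(3/2)^L\le1/2$. Where all copies of $u$ vanish, $m=3^{-L}m_0^{[L]}$. Therefore
$$\|m\|_1\ge\Big(\frac{(1-\delta^2)\delta}6\Big)^L\ge\Big(\frac\delta{12}\Big)^L\ge\delta^{(1+t)L}=:\Delta .$$

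*Distance.* Without the restrictions on $|S|$, both sums would equal $F^{[L]}$. We bound the omitted terms using independence, $\|m_0\|_1\le1$ and $\|P\|_1\le2$:
$$\|f-m\|_1\le3^{-L}\big(2^L\delta^{2(1-t)L}+4^L\alpha^{\rho L}\big)\le\big(3\delta^{2-2t}\big)^L\le\delta^{(2-3t)L}.$$
This is at most $\kappa$. It is also at most $\Delta/4$, because $\delta^{1-4t}\le\delta^t\le1/12$.

Finally, $(1+t)/(2-3t)\le\frac12+\gamma$. The minimality of $L$ then gives $\Delta\ge\delta^2\kappa^{1/2+\gamma}$. $\blacksquare$

### A.4 Step IV: Bounding the Suboptimality

*Proof of Theorem 1.* Take a pair from Lemma 4.2 with $\Gamma=6K+2$, and let $k=\deg f$. We have $3\Delta/4\le\|f\|_1\le1$, and hence $|\hat f(S)|\le1$ and $|f|\le2^\ell$. Since $|\mathbb Ef|\le\Delta/4$, the function $f$ is not constant, so $1\le k\le\ell$.

Let $W\ge\max(2^{4\ell+2},4/\Delta)$. In case (b), we may take $W=(2/\kappa)^{c(K,\gamma)}$. For $d\ge W$, put $M=\lfloor(d/2^{\ell+1})^{1/k}\rfloor$. Then
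$$1+2^\ell M^k\le d,\qquad M^k\ge d/2^{2\ell+1}\ge\sqrt d.\tag{3}$$

**The true rewards.** States $x=(j,b)$ are uniform on $[M]^\ell\times\{\pm1\}^\ell$, and $\mathcal A=\{-1,0,1\}$. For a secret $s$, define $m_s$ by (1), and define $f_s$ in the same way. Set
$$r(x,0)=0,\qquad r(x,a)=\frac{1+a\sigma f_s(x)}2\quad(a=\pm1).$$
These values lie in $[0,1]$ because $\sigma\le2^{-\ell}$. The logging policy plays each of $\pm1$ with probability $1/C$, and plays $0$ otherwise. So Assumption 2.1 holds.

**Linearity.** For $|S|\le k$ and $J\in[M]^S$, define
$$\Phi_{S,J}(x)=\mathbf 1\{j_S=J\}\prod_{i\in S}b_i,\qquad s_{S,J}=\prod_{i\in S}s_{i,J_i}.$$
Then $f_s=\sum_{S,J}\hat f(S)s_{S,J}\Phi_{S,J}$. Use the features
$$\phi(x,a)=\tfrac1{\sqrt2}\big(|a|,\ a\,2^{-\ell/2}\Phi(x)\big),$$
padded with zeros to dimension $d$, as (3) allows. They do not depend on $s$.

At most $2^\ell$ entries of $\Phi(x)$ are nonzero, so $\|\phi\|_2\le1$. The reward is linear in $\phi$, and every coefficient has absolute value at most $1$. So $\|\theta\|_2\le\sqrt d$. Apart from the padding, the matrix $\mathbb E_\mu[\phi\phi^\top]$ is diagonal with entries at least $1/(Cd)$. Thus the data are well explored in the sense of Ye et al. (2023b).

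**The corruption.** For $a=0$, the logged reward is $0$. For $a=\pm1$, it is
$$y=\frac{1+a\sigma Y}2,\qquad Y\in\{\pm1\},\quad\mathbb E[Y\mid x,a]=m_s(x).\tag{4}$$
The noise is at most $\sigma$. The arguments of $f$ and $m$ in (1) are uniform on the cube, so the expected corruption per record is
$$\frac2C\cdot\frac\sigma2\,\|f-m\|_1\le\frac{\sigma\kappa}C=\epsilon .$$

**A correlation bound.** Fix $\psi(x)\in[-1,1]$, and let $\psi_{S,J}=\mathbb E[\psi\prod_{i\in S}b_i\mid j_S=J]\in[-1,1]$ for every $S\subseteq[\ell]$. Then
$$\mathbb E_x[\psi m_s]=\sum_{S}\hat m(S)M^{-|S|}\sum_{J\in[M]^S}\psi_{S,J}\,s_{S,J}.$$
For uniform $s$, the variables $s_{S,J}$ are orthonormal. With (3), this gives
$$\mathbb E_s\big(\mathbb E_x[\psi m_s]\big)^2\le\sum_S\hat m(S)^2M^{-|S|}\le M^{-\Gamma k}\le d^{-3K-1}.\tag{5}$$

**Good policies correlate with $m_s$.** For a policy $\pi$, let $\psi_\pi(x)=\pi(1|x)-\pi(-1|x)$. Then
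$$\mathrm{SubOpt}(\pi)\ge\frac\sigma2\Big(\|f\|_1-\mathbb E[\psi_\pi f_s]\Big)\ge\frac\sigma2\Big(\frac\Delta2-\mathbb E[\psi_\pi m_s]\Big).\tag{6}$$

**Answering the queries.** The *null law* is (4) with $Y$ uniform. For a query $\Psi$, the true and null expectations differ by $\mathbb E_x[\psi m_s]$, where
$$\psi(x)=\frac1{2C}\sum_{a=\pm1}\Big(\Psi\big(x,a,\tfrac{1+a\sigma}2\big)-\Psi\big(x,a,\tfrac{1-a\sigma}2\big)\Big)\in[-1,1].$$
Answer each query with its null expectation whenever this is valid, and with its true expectation otherwise.

Fix the algorithm's random bits and run it on the null answers. This determines at most $d^K$ queries and a policy $\pi$, none of which depends on $s$. Apply Chebyshev's inequality and (5) to each of them. With probability at least
$$1-(d^K+1)\,d^{2K}d^{-3K-1}\ge1-2/d\ge9/10$$
over $s$, all the null answers are valid and $\mathbb E[\psi_\pi m_s]\le d^{-K}\le\Delta/4$.

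On this event the algorithm outputs $\pi$, and (6) gives $\mathrm{SubOpt}(\pi)\ge\sigma\Delta/8$. By averaging, some fixed $s$ has this outcome with probability at least $9/10$ over the random bits. The two bounds on $\Delta$ in Lemma 4.2 give (a) and (b). $\blacksquare$

## B Proofs of Auxiliary Results

### B.1 Proof of Theorem 2

Choose $K$ larger than the degree of the learner's polynomial bounds. Use Lemma 4.2(a) with $\Gamma=\max(1,2(K+1)/c_0)$. Define $W$ and $k$ as in Step IV, and fix a rational $\sigma\le1/W$. For large $M$, set $d=2^{\ell+1}M^k$. All other parameters are fixed, so the learner uses at most $d^K$ samples and $\mathrm{poly}(M)$ time. By (3), Assumption 4.1 allows at least $d^{K+1}$ samples.

Suppose that on every instance the learner achieves $\mathrm{SubOpt}<\sigma\Delta/8$ with probability more than $1/2$. We build a distinguisher. Given samples $(x,Y)$, draw actions from $\pi_b$ and form records by (4). Run the learner, enforcing its time bounds, to obtain $\hat\pi$. Estimate $\mathbb E[\psi_{\hat\pi}(x)Y]$ on $d$ fresh samples, and report "planted" if the estimate exceeds $\Delta/8$.

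In the planted case, (6) shows that the mean exceeds $\Delta/4$ whenever the learner succeeds. In the null case the mean is zero. By Hoeffding's inequality, the advantage is at least $1/2-o(1)$. This contradicts Assumption 4.1. Since $\sigma\Delta/8\ge\sqrt{C\sigma\epsilon}/512$, the theorem follows. $\blacksquare$

### B.2 Proof of Proposition 3.1

The estimate is
$$\hat J(\pi)=\frac1n\sum_i\frac{\mathbf 1\{a_i=\pi(x_i)\}}{\pi_b(a_i|x_i)}\,y_i .$$
For the policies $\pi_\vartheta$ the weights are at most $C$. So corruption changes every estimate by at most $(C/n)\sum_i|\zeta_i|$.

On $n$ states, $\pi_\vartheta$ is determined by the signs of at most $n|\mathcal A|^2$ linear forms in $\vartheta$. It therefore has at most $(2n|\mathcal A|^2+1)^d$ behaviors. Symmetrization bounds the expected uniform deviation of the part coming from $r(z_i)$ by $O(C\sqrt{d\log(2n|\mathcal A|)/n})$. Conditionally on all the $z_i$, the $\xi_i$ are still martingale differences. So Azuma's inequality gives the same bound for the noise.

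The policy $\pi_\theta$ is optimal by Assumption 2.1. Comparing $\hat\pi$ with it proves the claim. $\blacksquare$

### B.3 Proof of Proposition 3.2

Let $e_i(z)=\langle\theta-\theta_i,\phi(z)\rangle$. Projection does not increase the distance to $\theta$, so
$$\|\theta_{i+1}-\theta\|_2^2\le\|\theta_i-\theta\|_2^2-2\eta c_ie_i(z_i)+4\eta^2\sigma^2 .$$
Summing over $i$ gives $\sum_ic_ie_i(z_i)\le2\sigma\sqrt{dn}$.

Let $h(t)=\min(t^2,\sigma|t|)$, which is $2\sigma$-Lipschitz. Condition on the past, $z_i$ and $\zeta_i$. Let $\chi(t)$ be the conditional mean of $t+\xi_i$ after clipping to $[-2\sigma,2\sigma]$. This function is nondecreasing, is bounded by $2\sigma$, and equals $t$ on $[-\sigma,\sigma]$. Hence $t\chi(t)\ge h(t)$. Taking $t=e_i(z_i)+\zeta_i$, the conditional mean of $c_ie_i(z_i)$ is
$$\chi(t)(t-\zeta_i)\ge h(t)-2\sigma|\zeta_i|\ge h(e_i(z_i))-4\sigma|\zeta_i| .$$
Since $z_i$ is independent of $\theta_i$, we obtain
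$$\frac1n\sum_i\mathbb E\,\mathbb E_\mu h(e_i)\le\sigma\bar\epsilon.\tag{7}$$

By the greedy choice, $\mathrm{SubOpt}(\pi_{\theta_i})$ is at most the sum of the means of $|e_i|$ under $\pi_*$ and under $\pi_{\theta_i}$. Both policies have density at most $C$ with respect to $\mu$. Since $|t|\le\sqrt{h(t)}+h(t)/\sigma$, each mean is at most
$$\sqrt{C\,\mathbb E_\mu h(e_i)}+\frac C\sigma\,\mathbb E_\mu h(e_i).$$
Jensen's inequality and (7) give the stated bound.

For the SQ version, replace $c_i\phi(z_i)$ by its expectation, estimated with $d$ queries and projected onto the ball of radius $2\sigma$. The error has norm at most $2\sigma\tau\sqrt d$, and $\|\theta-\theta_i\|_2\le2\sqrt d$. So the right side of (7) increases by at most $4\sigma d\tau$. $\blacksquare$

## C Technical Lemmas

**Lemma C.1 (Duality).** The $L_1$ distance from $G:\{\pm1\}^\ell\to\mathbb R$ to the span of the monomials of degree greater than $k$ equals
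$$\max\{\mathbb E[qG]:\ |q|\le1,\ \deg q\le k\}.$$

This is the finite-dimensional Hahn–Banach formula for the distance to a subspace.

**Lemma C.2 (Chebyshev's Extremal Inequality; see Rivlin, 1990).** Let $P$ be a real polynomial of degree at most $k$ with $|P|\le1$ on $[0,1]$. For $t\ge0$,
$$|P(-t)|\le\cosh\big(k\operatorname{arccosh}(1+2t)\big)\le e^{2k\sqrt t}.$$

**Lemma C.3 (Products).** Let $(g_i,P_i)$, $i\le N$, be independent pairs of random variables with $|g_i|\le1$ and $\mathbb E|g_i-P_i|\le\alpha$. Then
$$\mathbb E\Big|\prod_ig_i-\prod_iP_i\Big|\le(1+\alpha)^N-1 .$$

*Proof.* Expand $\prod_i\big(g_i+(P_i-g_i)\big)$. By independence, a term with $j$ difference factors has $L_1$ norm at most $\alpha^j$. Sum over the terms with $j\ge1$. $\blacksquare$
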